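\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\er}{\mathrm{er}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The False-Alarm Exponent of Universal\\
Unequal Error Protection Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the false-alarm probability of a special message when one code must work on every member of a family of discrete memoryless channels.
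We prove that no algorithm computes the optimal exponent, even to within a fixed additive constant.
This holds for a single special message and a family of two channels with positive rational entries.
The alphabets and the rate, which is below capacity, are part of the input.
The same conclusion holds for the exponent region of four special messages over a single known channel.
Neither problem therefore has a computable single-letter solution, or a computable sequence of converse bounds that becomes tight.
The proof forces good codes to carry a system of coordinate permutations, and then applies the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick.
\end{abstract}

\section{Introduction}

Borade et al.~\cite{BNZ} distinguished two ways in which a special message can fail under \emph{message-wise unequal error protection} (UEP).
It can be sent and missed, or it can be declared when another message was sent.
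The second event, a \emph{false alarm}, is the costly one when the message orders a shutdown or a reset.

Let $\mcl W$ be a finite family of discrete memoryless channels (DMCs) $W:\mcl X\to\mcl Y$.
A code of length $n$ and rate $R$ has $K$ special messages $1,\ldots,K$ and $\lceil 2^{nR}\rceil$ ordinary messages, all equally likely.
The encoder and decoder may depend on $\mcl W$, but not on which member is in use.
A sequence of codes is \emph{reliable} if, on every $W\in\mcl W$, the average error probability of the ordinary messages and the error probability of each special message vanish.
A vector $\bs E=(E_1,\ldots,E_K)$ is \emph{achievable} if some reliable sequence satisfies
\begin{equation}
 \liminf_{n\to\infty}-\frac1n\log\PP_W\big[\hat M=k\,|\,M\neq k\big]\ \ge\ E_k
 \qquad\text{for all } k \text{ and all } W\in\mcl W,
\end{equation}
where $M$ and $\hat M$ are the transmitted and decoded messages.
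We describe the achievable region through the \emph{margin}
\begin{equation}
 \mcl F(\mcl W,R,\bs E)\triangleq\sup\big\{u\in\mathbb R:\ (E_1+u,\ldots,E_K+u)\text{ is achievable}\big\}.
\end{equation}
For $K=1$, the optimal false-alarm exponent is $\mcl F(\mcl W,R)\triangleq\mcl F(\mcl W,R,0)$.
These quantities are finite if all transition probabilities are positive and $R$ is below the compound capacity $C(\mcl W)=\max_Q\min_{W\in\mcl W} I(Q,W)$~\cite[Ch.~10]{CK}.

For a known channel, the optimal missed-detection exponent has a single-letter formula~\cite{BNZ}, and the Gaussian case was solved in~\cite{NSD}.
Moeini and Guill\'en i F\`abregas~\cite{MG} introduced the universal version of the problem and found a single-letter achievable missed-detection exponent.
False alarms are less well understood.
For a known channel operated at capacity, with optimal input distribution $Q^\star$, Borade et al.\ placed the exponent between
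\begin{equation}
 \max_{x}\ \min_{V:\,(Q^\star V)_Y=W(\cdot|x)}D(V\|W|Q^\star)
 \qquad\text{and}\qquad
 \max_x\sum_{x'}Q^\star(x')D\big(W(\cdot|x)\|W(\cdot|x')\big).
\end{equation}
The closely related problem of telling a codeword from noise was posed in~\cite{WCCW}, and its exact random-coding exponents were found in~\cite{Merhav}.

Several other coding problems are known to have no algorithmic solution.
These include the capacity of channels with memory~\cite{EPG}, the capacity of infinite compound families~\cite{BSP}, and network coding~\cite{Li}.
Membership in the closed entropy cone is undecidable~\cite{Yashfe}, and the maximum of an entropy over a normalized face of that cone can be uncomputable~\cite{Images}.
These results involve memory, infinitely many channels, or many terminals or variables.

In this work, we show that the false-alarm exponent is uncomputable with one sender, one receiver and one bit of uncertainty about a memoryless channel.
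With four special messages, no uncertainty is needed.
In both cases, approximation to within any fixed number of bits is impossible.
We are not aware of an earlier uncomputability result for error exponents over a single known DMC.

The source of undecidability is the work of Bowen, Chapman, Lubotzky and Vidick on the Aldous--Lyons conjecture~\cite{BCLV,BCV}.
We also use two known ideas in new forms.
The first is to estimate the size of a set by maximizing a sum of random scores over it, as done by Hazan and Jaakkola~\cite{HJ}.
The second is to remove correlations by revealing a few random coordinates, as done by Montanari~\cite{Montanari} and by Raghavendra and Tan~\cite{RT}.

\emph{Notation:}
Logarithms are to base two, $h_2$ is the binary entropy function, and $[N]\triangleq\{1,\ldots,N\}$.
Bold letters denote sequences, and a map defined on letters acts on sequences letter by letter.
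The binary field is $\FF$, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

\section{Channel and Code Construction}

A false alarm occurs when another codeword imitates the output of a special codeword.
We design channels on which the best imitation measures an entropy of the ordinary codebook.
Reliability then bounds some entropies from below, while the false-alarm exponents bound others from above.

\emph{Observers:}
Let $\mcl G=\FF^d$.
An \emph{observer} $\mcl O$ is a random linear map $o:\mcl G\to\mcl G$ whose distribution is rational.
Only the kernel of $o$ matters, so we describe an observer by the linear forms that it reveals.
For a random $\bs X\in\mcl G^N$, define
\begin{equation}
 H_{\mcl O}(\bs X)\triangleq H\big(o_1(X_1),\ldots,o_N(X_N)\,\big|\,o_1,\ldots,o_N\big),
\end{equation}
where $o_1,\ldots,o_N$ are independent samples of $\mcl O$, independent of $\bs X$.

A \emph{specification} of type $(J,K)$, with $K\in\{1,4\}$, consists of surjective linear maps $f_j:\mcl G\to\FF^r$, where $r\ge1$, observers $\mcl O_{jk}$, and rational thresholds $\theta_{jk}\ge0$, for $j\in[J]$ and $k\in[K]$.
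We say that $\bs X\in\mcl G^N$ \emph{meets it with slack} $\delta$ if, for all $j$ and $k$,
\begin{equation}
 H(f_j(\bs X))\ge N(r-\delta)
 \qquad\text{and}\qquad
 H_{\mcl O_{jk}}(\bs X)\le N(\theta_{jk}+\delta).
\end{equation}

\emph{Test symbols:}
Fix a specification and a large integer $m$.
Let $g:\mcl G^m\to\{0,1,\ldots,dm\}$ be a random table with independent entries such that
\begin{equation}
 \PP[g(v)\ge t]=2^{-t},\qquad t=0,1,\ldots,dm .
\end{equation}
A \emph{test symbol} $z$ consists of such a table and $m$ samples of each observer, all independent.
Let $\nu$ be its distribution and $\mcl Z$ the support of $\nu$.
For $x\in\mcl G^m$, let $o_{jk}(x)\in\mcl G^m$ be the result of applying the $m$ samples of $\mcl O_{jk}$ to the $m$ components of $x$.
The \emph{score} of $x$ is
\begin{equation}
 \sigma_{jk}(x,z)\triangleq g\big(o_{jk}(x)\big).
\end{equation}

\emph{Channels:}
The inputs are the \emph{ordinary letters} $x\in\mcl G^m$ and the \emph{special letters} $*_1,\ldots,*_K$.
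The output alphabet is the disjoint union of $\mcl D=\FF^{rm}$ and $K$ copies $\mcl Z_1,\ldots,\mcl Z_K$ of $\mcl Z$.
Set
\begin{equation}
 R_m\triangleq rm-2,\qquad e_k\triangleq30-k,\qquad E_k\triangleq e_km^4,\qquad t_{jk}\triangleq\lceil m\theta_{jk}\rceil .
\end{equation}
On channel $W_j$, the \emph{nominal output} of an ordinary letter $x$ is $f_j(x)\in\mcl D$.
The nominal output of $*_k$ is a sample of $\nu$ in $\mcl Z_k$.
Every other transition is called a \emph{leak}, and has probability
\begin{equation}
 W_j(y|x)=
 \begin{cases}
  2^{-2dm}, & y\in\mcl D,\\
  \nu(y)\,2^{-E_k}, & y\in\mcl Z_k,\ x=*_{k'},\ k'\neq k,\\
  \nu(y)\,2^{-E_k+m(\sigma_{jk}(x,y)-t_{jk})}, & y\in\mcl Z_k,\ x\in\mcl G^m .
 \end{cases}
 \label{eq:channel}
\end{equation}
For large $m$, the leaks of any input have total probability at most $2^{1-dm}$.
The remaining probability goes to the nominal output.
All entries are then positive and rational.
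We write
\begin{equation}
 \mcl W_m\triangleq\{W_1,\ldots,W_J\},\qquad \mcl F_m\triangleq\mcl F(\mcl W_m,R_m,\bs E).
\end{equation}

\emph{Permutation codes:}
Now let $\mcl G=\FF^L\times\FF^L$.
We write a letter as $X=(A,B)$, and call the bits $A^l$ and $B^l$ the two \emph{ports} of \emph{layer} $l\in[L]$.
For permutations $\pi=(\pi_1,\ldots,\pi_L)$ of $[N]$, let $\bs X^\pi$ be uniform on the subspace
\begin{equation}
 \mcl S_\pi\triangleq\big\{(\bs a,\bs b)\in\mcl G^N:\ b^l_{\pi_l(i)}=a^l_i\ \text{ for all } l,i\big\}.
\end{equation}
For an observer $\mcl O$, define
\begin{equation}
 \Phi(\mcl O)\triangleq\inf_{N,\pi}\ \frac1N H_{\mcl O}(\bs X^\pi).
\end{equation}
Let $s_l\triangleq l/L$.
The \emph{erasure observer} $\mcl O_\er$ reveals each port of layer $l$ with probability $s_l/2$, independently over ports.
Each free bit of $\bs X^\pi$ appears at two ports of one layer, so for every $\pi$,
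\begin{equation}
 \frac1NH_{\mcl O_\er}(\bs X^\pi)=\theta_\er\triangleq\sum_{l=1}^L\Big(s_l-\frac{s_l^2}4\Big).
 \label{eq:theta-er}
\end{equation}

\section{Main Results}

An \emph{instance} consists of a family $\mcl W$ with positive rational entries, a rational rate $0<R<C(\mcl W)$ and, if $K>1$, a rational vector $\bs E$.
The alphabets are arbitrary finite sets.
For $c>0$, a \emph{$c$-tight converse} for a quantity $F$ is an algorithm that, on every instance, prints a finite or infinite list of rational upper bounds on $F$ whose infimum is at most $F+c$.
It need not recognize when its bound is good.

\begin{theorem}\label{thm:two}
Consider instances with one special message and two channels.
For every $c>0$, there is no $c$-tight converse for $\mcl F(\mcl W,R)$.
\end{theorem}

The uncertainty about the channel can be exchanged for additional special messages.

\begin{theorem}\label{thm:one}
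Consider instances with four special messages and one channel.
For every $c>0$, there is no $c$-tight converse for $\mcl F(\{W\},R,\bs E)$.
\end{theorem}

An approximation with a known error bound gives an upper bound, so we obtain the following.

\begin{corollary}
For every $c>0$, no algorithm approximates either of these two quantities to within $c$ on all instances.
\end{corollary}

In particular, neither quantity is given by finitely many maximizations and minimizations of a computable continuous function over probability simplices whose dimensions are computable from the instance.
Characterizations with auxiliary variables of unbounded cardinality, as in~\cite{LiFO}, are not excluded.

The theorems follow from three propositions.
The first relates exponents to entropies.

\begin{proposition}\label{prop:dictionary}
From any specification one can compute an integer $m_0$ such that $(\mcl W_m,R_m,\bs E)$ is an instance for every $m\ge m_0$, and the following hold.
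\begin{enumerate}
\item[(a)] If the uniform distribution on a subspace of some $\mcl G^{N_0}$ meets the specification with slack zero, then $\mcl F_m\ge-m^{3/2}$ for all $m\ge m_0$.
\item[(b)] If $\limsup_{m\to\infty}\mcl F_m/m^2\ge0$, then for every $\delta>0$ the specification is met with slack $\delta$ for arbitrarily large $N$.
\end{enumerate}
\end{proposition}

The second is the main step of the converse.
It shows that three entropy conditions force an arbitrary code to behave like a mixture of translated permutation codes.

\begin{proposition}\label{prop:rigid}
Fix $L$.
Let $(\bs A,\bs B)\in(\FF^L\times\FF^L)^N$ be random vectors such that, along a sequence $N\to\infty$,
\begin{equation}
 H(\bs A)\ge LN-o(N),\qquad H(\bs B)\ge LN-o(N),\qquad
 H_{\mcl O_\er}(\bs A,\bs B)\le\theta_\er N+o(N).
 \label{eq:rigid-hyp}
\end{equation}
Then $H_{\mcl O}(\bs A,\bs B)\ge N\Phi(\mcl O)-o(N)$ for every observer $\mcl O$.
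\end{proposition}

The third shows that optimization over permutation codes is undecidable.

\begin{proposition}\label{prop:phi}
There is no algorithm that, given $L$, an observer $\mcl O$ on $\FF^L\times\FF^L$ and a rational $\theta\ge0$, halts whenever $\Phi(\mcl O)>\theta$ and runs forever whenever $\Phi(\mcl O)<\theta$.
\end{proposition}

Its proof uses the following known result.
A \emph{subgroup test} consists of a finite set of generators, a finite set $\mcl U$ of nontrivial words in the free group on them, and a rational payoff $\psi:2^{\mcl U}\to[0,1]$.
An assignment $\alpha$ of permutations of $[N]$ to the generators extends to words.
The \emph{sofic value} of the test is
\begin{equation}
 \val\triangleq\sup_{N,\alpha}\ \frac1N\sum_{i=1}^N\psi\big(\{w\in\mcl U:\alpha(w)(i)=i\}\big).
\end{equation}
(In~\cite{BCLV}, a test is a distribution over $\{0,1\}$-valued payoffs, and $\psi$ is their average.)
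By~\cite{BCLV}, together with the main theorem of~\cite{BCV},
\begin{equation}
 \text{no algorithm, given a test and a rational $\varepsilon>0$, computes $\val$ to within $\varepsilon$.}
 \label{eq:BCLV}
\end{equation}

\begin{remark}
The alphabets in our instances grow without bound, and the rates are strictly below capacity.
The results do not cover fixed alphabets, or a single known channel with fewer than four special messages.
They also make no claim about the missed-detection exponent studied in~\cite{MG}.
\end{remark}

\section{Numerical Examples}

We illustrate the two uses of an observer with $L=1$.
The erasure observer then reveals each bit with probability $1/2$.
Let $\bs A$ be uniform.
The table gives the entropies per position for four choices of $\bs B$.
\begin{center}
\begin{tabular}{lcc}
\hline
Choice of $\bs B$ & $H(\bs B)/N$ & $H_{\mcl O_\er}(\bs A,\bs B)/N$\\
\hline
constant & $0$ & $1/2$\\
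any coordinate permutation of $\bs A$ & $1$ & $3/4$\\
$(A_1,A_1+A_2)$ on each pair of positions & $1$ & $25/32$\\
a random invertible linear image of $\bs A$, as $N\to\infty$ & $1$ & $1$\\
\hline
\end{tabular}
\end{center}
Once $\bs B$ is required to be uniform, permutations give the smallest value.
Imposing this requirement is one role of the second channel in Theorem~\ref{thm:two}.

The erasure observer does not distinguish one permutation from another.
Consider instead the observer that reveals $A+B$ with probability $1/2$.
Along a cycle of $\pi$, these sums satisfy exactly one linear relation.
If all cycles have length $k$, the entropy per position is therefore $1/2-2^{-k}/k$, which equals $0$, $3/8$ and $11/24$ for $k=1,2,3$.
Thus, a memoryless observer can count short cycles.
The proof of Proposition~\ref{prop:phi} extends this to words in several permutations.

\section{Proofs}

\begin{proof}[Proof of Theorems~\ref{thm:two} and~\ref{thm:one}]
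Let $L$, $\mcl O$ and $\theta$ be given as in Proposition~\ref{prop:phi}.

For Theorem~\ref{thm:two}, use the specification of type $(2,1)$ with letters $(A,B)$ and
\begin{equation}
 f_1=A,\qquad f_2=B,\qquad(\mcl O_{11},\theta_{11})=(\mcl O_\er,\theta_\er),\qquad(\mcl O_{21},\theta_{21})=(\mcl O,\theta).
\end{equation}
Any sequence that meets it with vanishing slack satisfies~\eqref{eq:rigid-hyp}.

For Theorem~\ref{thm:one}, use type $(1,4)$.
The letters are pairs $X=(A,B)$, $X'=(A',B')$, and $f_1=(A,B')$.
The first two observers are $\mcl O_\er$ and $\mcl O$ applied to $X$, with thresholds $\theta_\er$ and $\theta$.
The third reveals $X'$ and the fourth reveals $X+X'$, each with threshold $L$.
Suppose that a sequence meets this specification with vanishing slack.
Then $H(\bs A,\bs B')\ge2LN-o(N)$, so both $H(\bs A)$ and $H(\bs B')$ are at least $LN-o(N)$.
Moreover,
\begin{equation}
 I(\bs B';\bs B+\bs B')\le I(\bs X';\bs X+\bs X')=H(\bs X')+H(\bs X+\bs X')-H(\bs X,\bs X')\le o(N).
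\end{equation}
Hence $H(\bs B)\ge H(\bs B|\bs B+\bs B')=H(\bs B'|\bs B+\bs B')\ge LN-o(N)$, and~\eqref{eq:rigid-hyp} holds again.

Suppose that $\Phi(\mcl O)<\theta$.
By~\eqref{eq:theta-er}, some $\mcl S_\pi$ meets the first specification with slack zero, and $\mcl S_\pi\times\mcl S_\pi$ meets the second.
In both cases, Proposition~\ref{prop:dictionary}(a) gives $\mcl F_m\ge-m^{3/2}$ for all $m\ge m_0$.

Suppose instead that $\Phi(\mcl O)>\theta$.
By Proposition~\ref{prop:rigid}, neither specification can be met with vanishing slack as $N\to\infty$.
Proposition~\ref{prop:dictionary}(b) then gives $\limsup_m\mcl F_m/m^2<0$.

Now assume that a $c$-tight converse exists.
It yields upper bounds on $\mcl F_m$, after subtracting $E_1$ in the case $K=1$.
Run it in parallel for all $m\ge m_0$, and halt when some bound on $\mcl F_m$ is below $-m^{3/2}$.
This procedure halts if $\Phi(\mcl O)>\theta$ and runs forever if $\Phi(\mcl O)<\theta$, contradicting Proposition~\ref{prop:phi}.
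\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dictionary}]
All implied constants, and all lower bounds on $m$ used below, are computable from the specification.

\emph{Step 1: The largest score.}
Fix $j,k$ and a nonempty set $\mcl C\subseteq(\mcl G^m)^n$.
Let $Z_1,\ldots,Z_n$ be independent test symbols with tables $g_1,\ldots,g_n$, and define
\begin{equation}
 \Sigma(\mcl C)\triangleq\max_{\bs x\in\mcl C}\sum_{i=1}^n\sigma_{jk}(x_i,Z_i).
\end{equation}
Condition on the observer samples, and let $\mcl V$ be the image of $\mcl C$ under the samples of $\mcl O_{jk}$.
Then $\Sigma(\mcl C)=\max_{\bs v\in\mcl V}\sum_ig_i(v_i)$.
Since $\EE\,2^{g(v)}\le dm+1$, we have $\EE\,2^{\Sigma(\mcl C)}\le|\mcl V|(dm+1)^n$.
By Markov's inequality,
\begin{equation}
 \PP\big[\Sigma(\mcl C)>\log|\mcl V|+n\log(dm+1)+n\big]\le2^{-n}.
 \label{eq:score-up}
\end{equation}

For a lower bound, let $(p_v)$ be any distribution on $\mcl G^m$.
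The symbols with $p_v\ge2^{-dm-1}$ have total mass at least $1/2$.
For such a symbol and an integer $u\ge1$,
\begin{equation}
 \PP[g(v)+\log p_v\ge-u]\ge\min\{1,2^{u-1}p_v\}.
\end{equation}
By independence, $\max_v[g(v)+\log p_v]<-u$ with probability at most $e^{-2^{u-2}}$.
Summing over $u$ gives
\begin{equation}
 \EE\max_v\,[g(v)+\log p_v]\ge-3.
\end{equation}
Now select an element of $\mcl V$ one symbol at a time.
At time $i$, among the elements that agree with the symbols already chosen, let $p_v$ be the fraction that continue with $v$.
Choose the $v$ that maximizes $g_i(v)+\log p_v$.
The fractions at time $i$ are independent of $g_i$, and the chosen fractions multiply to $1/|\mcl V|$.
Therefore, for every random $\bs X$ with values in $\mcl C$, viewed as an element of $\mcl G^{nm}$,
\begin{equation}
 \EE\,\Sigma(\mcl C)\ge\EE\log|\mcl V|-3n\ge H_{\mcl O_{jk}}(\bs X)-3n.
 \label{eq:score-low}
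\end{equation}

\emph{Step 2: Proof of (a).}
Let $\mcl S\subseteq\mcl G^{nm}$ be the product of $\lfloor nm/N_0\rfloor$ copies of the given subspace, with the remaining components unrestricted.
Draw the ordinary codewords independently and uniformly from $\mcl S$.
Each $f_j$ maps such a codeword to a uniform element of $\mcl D^n$.
Special message $k$ is sent as $(*_k,\ldots,*_k)$.

Let $\zeta=m^{-4}$ and $\gamma=\log(dm+1)+2$.
Given $\bs y$, let $\mcl I_k=\{i:y_i\in\mcl Z_k\}$.
The decoder declares $k$ if
\begin{equation}
 |\mcl I_k|\ge(1-\zeta)n
 \qquad\text{and}\qquad
 \max_{\bs x\in\mcl S}\sum_{i\in\mcl I_k}\sigma_{jk}(x_i,y_i)\le n(t_{jk}+\gamma)\ \text{ for all } j.
 \label{eq:decoder}
\end{equation}
If no $k$ qualifies, it looks for a unique ordinary message whose codeword $\bs x$ has, for some $j$, at least $(1-\zeta)n$ agreements between $f_j(\bs x)$ and $\bs y$.

The leak probability is less than $\zeta$, so a transmitted ordinary codeword has enough agreements with probability tending to one.
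The probability that another one does is at most
\begin{equation}
 J\,2^{nR_m}\,2^{n}\,2^{-(1-\zeta)nrm}\longrightarrow0 .
\end{equation}
Hence some choice of codewords has vanishing ordinary error probability on all $J$ channels.
The same estimate holds at rate $R_m+1/2$ with $\mcl S=\mcl G^{nm}$.
This shows that $R_m<C(\mcl W_m)$ for every specification.

If special message $k$ is sent, the first condition in~\eqref{eq:decoder} holds with probability tending to one.
The outputs on $\mcl I_k$ are independent test symbols, and scores are nonnegative, so~\eqref{eq:score-up} applies with $\mcl C=\mcl S$.
Up to a bounded term, $\log|\mcl V|$ is a sum of $\lfloor nm/N_0\rfloor$ independent and identically distributed ranks with mean at most $N_0\theta_{jk}$.
It is therefore at most $n(t_{jk}+1)$ with probability tending to one, and the second condition follows.

Finally, suppose that an ordinary codeword is sent over $W_j$.
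We apply~\eqref{eq:channel} and~\eqref{eq:decoder} on $\mcl I_k$, and sum over the at most $2^n$ choices of this set.
The probability of declaring $k$ is at most
\begin{equation}
 2^n\,2^{-(1-\zeta)n(E_k+mt_{jk})+mn(t_{jk}+\gamma)}\le2^{-n(E_k-m\gamma-O(1))}.
\end{equation}
If another special codeword is sent, it is at most $2^n2^{-(1-\zeta)nE_k}$.
Both exponents exceed $E_k-m^{3/2}$ for large $m$.
No condition on $m$ involves $N_0$, so (a) follows.

\emph{Step 3: The special codewords in (b).}
Fix $\eta\in(0,1)$, and take an arbitrarily large $m$ with $\mcl F_m>-\eta m^2$.
Consider a reliable sequence with exponents at least $E_k-\eta m^2$, and let $n$ be large.
Let $\bs x_1,\ldots,\bs x_K$ be the special codewords.
Fix $j$, and write $W=W_j$ and $W_{\bs x}=W^n(\cdot|\bs x)$.
Let $Q_k$ be the output distribution given $M\neq k$.
Data processing, applied to the event $\hat M=k$, gives
\begin{equation}
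 D(W_{\bs x_k}\|Q_k)\ge n(E_k-\eta m^2-1).
 \label{eq:dp}
\end{equation}
There are at most $2^{ndm}$ messages, so
\begin{equation}
 Q_k\ge2^{-ndm}\,W_{\bs x}\qquad\text{for the codeword $\bs x$ of every message other than $k$.}
 \label{eq:mixture}
\end{equation}

Put $e(*_k)=e_k$, and $e(x)=0$ for ordinary letters.
Every log-likelihood ratio between two inputs is $O(m^4)$, and leaks have probability at most $2^{1-dm}$.
Thus~\eqref{eq:channel} gives
\begin{equation}
 \bar D(x)\triangleq\sum_yW(y|x)\log\frac{W(y|x)}{\min_{x'}W(y|x')}\le e(x)m^4+O(m^2),
 \qquad
 D(W_{*_k}\|W_{*_{k'}})\le E_k .
 \label{eq:letters}
\end{equation}
We claim that, for each $k$,
\begin{equation}
 \Xi_k\triangleq\sum_{i:\,x_{k,i}\neq*_k}\big[\bar D(x_{k,i})-E_k+dm^2\big]\le n\,O(\eta m^2+m).
 \label{eq:wrong}
\end{equation}
If $K=1$, the letters in this sum are ordinary, and every term is negative.
If $K=4$, define for any four inputs
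\begin{equation}
 \Psi(a_1,\ldots,a_4)\triangleq\frac13\sum_{k\neq k'}e_k\,D(W_{a_k}\|W_{a_{k'}}).
\end{equation}
By~\eqref{eq:letters}, $\Psi(*_1,\ldots,*_4)\le\sum_ke_kE_k=3030\,m^4$.
Any other ordering of the special letters gives at most $3029\,m^4+O(m^2)$, by the rearrangement inequality.
If a letter is repeated or ordinary, at least two of the twelve divergences are $O(m^2)$.
In that case $\Psi\le\frac{10}3\,29^2m^4+O(m^2)$, which is smaller still.

On the other hand, \eqref{eq:dp} and~\eqref{eq:mixture} give
\begin{equation}
 \sum_{i=1}^n\Psi(x_{1,i},\ldots,x_{4,i})\ge n\big(3030\,m^4-O(\eta m^2+m)\big).
\end{equation}
Hence $(x_{1,i},\ldots,x_{4,i})\neq(*_1,\ldots,*_4)$ at no more than $n\,O(\eta m^2+m)/m^4$ positions.
Each term of $\Xi_k$ is $O(m^4)$, which proves~\eqref{eq:wrong}.

\emph{Step 4: The ordinary codewords in (b).}
Let $\mcl C$ be the ordinary codebook, and extend the definition of $\Sigma(\mcl C)$ by giving special letters score zero.
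Generate $\bs Y\sim W_{\bs x_k}$ together with independent test symbols $Z_1,\ldots,Z_n$, so that $Y_i=Z_i$ whenever $x_{k,i}=*_k$ and no leak occurs.
Let $\bs x^\star\in\mcl C$ attain $\Sigma(\mcl C)$.
At these positions,
\begin{equation}
 \log\frac{W(Y_i|x_{k,i})}{W(Y_i|x_i^\star)}\le E_k+m\big(t_{jk}-\sigma_{jk}(x_i^\star,Z_i)\big).
\end{equation}
The right side is always at least $E_k-dm^2$.
At a leak of $*_k$, the left side is $O(m^4)$, and such leaks contribute $O(n)$ in expectation.
At a position with $x_{k,i}\neq*_k$, the left side has expectation at most $\bar D(x_{k,i})$.
Applying~\eqref{eq:mixture} to $\bs x^\star$ therefore gives
\begin{equation}
 D(W_{\bs x_k}\|Q_k)\le n(E_k+mt_{jk})-m\,\EE\,\Sigma(\mcl C)+\Xi_k+O(nm).
\end{equation}
Together with~\eqref{eq:dp} and~\eqref{eq:wrong}, this yields $\EE\,\Sigma(\mcl C)\le nt_{jk}+n\,O(\eta m+1)$.

Let $\bs X$ be the codeword of a uniform ordinary message.
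Obtain $\tilde{\bs X}\in\mcl G^{nm}$ by replacing its special letters with $0$.
This replacement raises the largest score by at most $\sum_ig_i(0)$, whose mean is at most $n$.
By~\eqref{eq:score-low},
\begin{equation}
 H_{\mcl O_{jk}}(\tilde{\bs X})\le nm\big(\theta_{jk}+O(\eta+1/m)\big).
 \label{eq:upper-met}
\end{equation}

It remains to bound $H(f_j(\tilde{\bs X}))$.
When $\bs X$ is sent, let $\Lambda_i$ record whether a leak occurs at time $i$.
Let it also record $X_i$ if there is a leak or if $X_i$ is special.
Then $H(\Lambda_i)\le5$, and the output depends on the message only through $(f_j(\tilde{\bs X}),\bs\Lambda)$.
Fano's inequality gives
\begin{equation}
 H(f_j(\tilde{\bs X}))\ge nR_m-5n-o(n)\ge nm(r-8/m).
 \label{eq:lower-met}
\end{equation}
The vector $\tilde{\bs X}$ does not depend on $j$ or $k$.
By~\eqref{eq:upper-met} and~\eqref{eq:lower-met}, it meets the specification with slack $O(\eta+1/m)$, which proves (b).
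\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
We index the bits of $\bs A$ by $a$ and those of $\bs B$ by $b$, both ranging over $[L]\times[N]$.
Write $s_a=s_l$ if $a$ is in layer $l$, and let $V=\sum_as_a^2$.
For $\lambda,\mu\in[0,1]$, let the random set $S$ contain each $a$ with probability $\lambda s_a$, and let $T$ contain each $b$ with probability $\mu s_b$, all independently.
Define
\begin{equation}
 G(\lambda,\mu)\triangleq H(A_S,B_T|S,T),
 \qquad
 G^\star(\lambda,\mu)\triangleq(\lambda+\mu)\sum_as_a-\lambda\mu V .
\end{equation}
The third hypothesis in~\eqref{eq:rigid-hyp} says that $G(\frac12,\frac12)\le G^\star(\frac12,\frac12)+o(N)$.

\emph{Step 1: The function $G$ is close to $G^\star$.}
Order the indices by decreasing $s_a$.
For fixed sets,
\begin{equation}
 H(A_S|B_T)\ge\sum_{a\in S}H(A_a|A_{<a},B_T),
\end{equation}
with equality when $S$ is an initial segment.
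The mean of the right side depends only on the inclusion probabilities.
Hence $G$ does not increase if we replace $S$ by $S'=\{a:\lambda s_a>\xi\}$, with $\xi$ uniform on $[0,1]$.
This is the usual comparison with the Lov\'asz extension~\cite{Lovasz}.
In the same way, we replace $T$ by an independent initial segment $T'$.
The first two hypotheses give
\begin{equation}
 G\ge\EE\max\{|S'|,|T'|\}-o(N)=\EE|S'\cup T'|-o(N)=G^\star-o(N),
\end{equation}
uniformly in $\lambda$ and $\mu$.

Differentiating the polynomial $G$ gives
\begin{align}
 -\partial_\lambda^2G&=\sum_{a\neq a'}s_as_{a'}\,I(A_a;A_{a'}|A_{S\setminus\{a,a'\}},B_T,S,T),\label{eq:d2}\\
 -\partial_\lambda\partial_\mu G&=\sum_{a,b}s_as_b\,I(A_a;B_b|A_{S\setminus\{a\}},B_{T\setminus\{b\}},S,T),\label{eq:d11}
\end{align}
and a similar formula for $\partial_\mu^2G$.
Thus $G-G^\star$ is concave in each variable separately.
A nonnegative concave function on $[0,1]$ is at most twice its value at $1/2$.
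Applying this in each variable to $G-G^\star+o(N)$, we obtain
\begin{equation}
 \sup_{\lambda,\mu}|G-G^\star|=o(N).
 \label{eq:close}
\end{equation}

\emph{Step 2: Revealing a few coordinates.}
Fix $\eta\in(0,1/4)$ and a small $\tau>0$.
We write $u\lesssim v$ if $u\le v+\varepsilon(\tau)N$ for all large $N$, where $\varepsilon(\tau)\to0$ as $\tau\to0$ with $L$ and $\eta$ fixed.

Draw $\lambda$ and $\mu$ independently with density $30\tau^{-5}x^2(\tau-x)^2$ on $[0,\tau]$, and then draw $S$ and $T$.
This density is at most $2/\tau$, and it vanishes together with its derivative at both endpoints.
Let $U=(S,T,A_S,B_T)$.
Under the conditional distribution given the value of $U$, let $h_a$ be the entropy of $A_a$, and let $I_{ab}$ be the mutual information between $A_a$ and $B_b$.
Define $h_b$, $I_{aa'}$ and $I_{bb'}$ in the same way.
These are functions of $U$, and they vanish when one of their coordinates is revealed.

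By~\eqref{eq:close} and integration by parts, the second derivatives of $G$ and $G^\star$ have the same means up to $o(N)$.
Each coordinate is revealed with probability at most $\tau$.
Hence~\eqref{eq:d2} and~\eqref{eq:d11} give
\begin{align}
 \EE\sum_{a\neq a'}I_{aa'}+\EE\sum_{b\neq b'}I_{bb'}&=o(N),\label{eq:within}\\
 \EE\sum_{a,b}s_as_bI_{ab}&\ge(1-2\tau)V-o(N).\label{eq:cross}
\end{align}
Also, for any fixed $\lambda,\mu\le\tau$ and large $N$,
\begin{equation}
 \EE\sum_a(1-h_a)\le LN-H(\bs A|U)\le\EE\big[|S|+|T|\big]+o(N)\le3\tau LN,
 \label{eq:marginals}
\end{equation}
and the same holds for $\bs B$.

\emph{Step 3: Nearly determined coordinates contribute little.}
Call a coordinate \emph{live} if its entropy $h_a$ or $h_b$ exceeds $\tau$.
For fixed $\lambda$ and $\mu$, let $\varphi_a(\lambda,\mu)=\EE\min\{h_a,\tau\}$.
Revealing one more bit $B_b$ lowers the conditional mean of $\min\{h_a,\tau\}$ by at least $I_{ab}$ if $h_a\le\tau$, and by at least zero otherwise.
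Therefore,
\begin{equation}
 -\partial_\mu\varphi_a\ge\sum_bs_b\,\EE\big[\mathbf 1\{h_a\le\tau\}I_{ab}\big].
\end{equation}
Since $\tau-\min\{h,\tau\}\le\tau(1-h)$ for $h\in[0,1]$, \eqref{eq:marginals} gives
\begin{equation}
 \sum_a\big[\varphi_a(\lambda,0)-\varphi_a(\lambda,\tau)\big]\le3\tau^2LN .
\end{equation}
Now average over $\lambda$ and $\mu$, using the bound $2/\tau$ on the density.
The pairs in which $a$ is not live contribute at most $6\tau LN$ to~\eqref{eq:cross}.
By symmetry, the same holds for the pairs in which $b$ is not live.

\emph{Step 4: A bound on correlations.}
For two live coordinates, let $\rho$ be their correlation coefficient given $U$, and $I$ their mutual information.
Pinsker's inequality and the $\chi^2$ bound give $c_\tau\rho^2\le I\le2\rho^2$, where $c_\tau>0$ depends only on $\tau$.
Let $C_A$ and $C_B$ be the correlation matrices of the live coordinates of $\bs A$ and $\bs B$.
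By~\eqref{eq:within},
\begin{equation}
 \EE\|C_A-\mathrm{Id}\|_{\mathrm F}^2+\EE\|C_B-\mathrm{Id}\|_{\mathrm F}^2=o(N).
 \label{eq:frob}
\end{equation}
We claim that, for any weights $w_a\in[0,1]$ that are functions of $U$,
\begin{equation}
 \EE\sum_{a,b\text{ live}}w_a\rho_{ab}^2\le\EE\sum_aw_a+o(N),
 \label{eq:bessel}
\end{equation}
and likewise for weights on the indices $b$.

To see this, fix $U$ and view the standardized live bits as unit vectors $u_a$ and $v_b$ in $L^2$.
Put $P=\sum_aw_au_au_a^{\mathsf T}$ and $Q=\sum_bv_bv_b^{\mathsf T}$.
The nonzero eigenvalues of $Q$ are those of $C_B$.
Hence the positive part of $Q-\mathrm{Id}$ has Frobenius norm at most $\|C_B-\mathrm{Id}\|_{\mathrm F}$.
Since $P$ is positive semidefinite and $\|P\|_{\mathrm F}\le\|C_A\|_{\mathrm F}$,
\begin{equation}
 \sum_{a,b\text{ live}}w_a\rho_{ab}^2=\tr(PQ)\le\tr P+\|C_A\|_{\mathrm F}\,\|C_B-\mathrm{Id}\|_{\mathrm F}.
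\end{equation}
We have $\EE\|C_A\|_{\mathrm F}^2\le LN+o(N)$, so~\eqref{eq:bessel} follows from~\eqref{eq:frob} and the Cauchy--Schwarz inequality.

\emph{Step 5: Extracting a matching.}
Call a coordinate \emph{balanced} if its entropy is at least $1-\sqrt\tau$.
Balanced coordinates are live.
By~\eqref{eq:marginals}, the expected number of unbalanced coordinates is $\lesssim0$.
Apply~\eqref{eq:bessel} to their indicator, and use $I\le2\rho^2$ and Step~3.
This shows that all pairs with an unbalanced member contribute $\les{}sim0$ to~\eqref{eq:cross}.

For two bits with correlation $\rho$, let $\bar u$ and $\bar v$ be independent copies of their standardized versions.
The joint distribution has density $1+\rho\bar u\bar v$ relative to the product of its marginals, so
\begin{equation}
 I=\rho^2\,\EE\big[\bar u^2\bar v^2\chi(\rho\bar u\bar v)\big],
 \qquad
 \chi(t)\triangleq\frac{(1+t)\log(1+t)-t\log e}{t^2}.
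\end{equation}
The function $\chi$ extends continuously to $[-1,\infty)$.
For balanced bits, the expectation therefore converges as $\tau\to0$, uniformly in $\rho$, to
\begin{equation}
 \frac{\chi(\rho)+\chi(-\rho)}2=\log e\sum_{k\ge1}\frac{\rho^{2k-2}}{2k(2k-1)}\le1-\frac{1-\rho^2}4 .
\end{equation}
The inequality holds because the coefficients of the series sum to one and the first is less than $3/4$.

Let $\sum'$ denote a sum over balanced pairs $(a,b)$.
By~\eqref{eq:bessel}, $\EE\sum'\rho_{ab}^2=O(N)$.
Combining the last two displays with~\eqref{eq:cross} gives
\begin{align}
 V&\lesssim\EE\sum\nolimits's_as_b\,\rho_{ab}^2\Big(1-\frac{1-\rho_{ab}^2}4\Big)\label{eq:mass}\\
 &\lesssim V-\EE\sum\nolimits'\Big[\frac{(s_a-s_b)^2}2+\frac{s_as_b(1-\rho_{ab}^2)}4\Big]\rho_{ab}^2 .\label{eq:loss}
\end{align}
The second line uses $2s_as_b=s_a^2+s_b^2-(s_a-s_b)^2$, and~\eqref{eq:bessel} with weights $s_a^2$ and $s_b^2$.

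Call a balanced pair \emph{strong} if $a$ and $b$ are in the same layer and $\rho_{ab}^2\ge1-\eta$.
For any other balanced pair, the bracket in~\eqref{eq:loss} is at least $\eta/(4L^2)$.
These other pairs thus contribute $\lesssim0$ to~\eqref{eq:mass}, and
\begin{equation}
 V\lesssim\EE\sum_{(a,b)\text{ strong}}s_a^2 .
 \label{eq:strong}
\end{equation}

Call a live coordinate \emph{crowded} if it has $|\rho|\ge1/2$ with another live coordinate of the same vector.
By~\eqref{eq:frob}, the expected number of crowded coordinates is $o(N)$.
By~\eqref{eq:bessel}, so is the expected number of strong pairs that contain one.
Discard these pairs.
If two strong pairs share a coordinate, their other coordinates are crowded, since $1-\eta\ge3/4$ places each within angle $\pi/6$ of a common line in $L^2$.
The remaining pairs therefore form a matching that respects the layers.
By~\eqref{eq:strong} and $s_a\ge1/L$, the expected number of unmatched coordinates is $\lesssim0$.

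\emph{Step 6: Conclusion.}
For each value of $U$, complete the matching to permutations $\pi_1,\ldots,\pi_L$ of $[N]$.
The two bits of a strong pair agree, after complementing one if $\rho<0$, with probability at least $1-\eta/2-\varepsilon(\tau)$.
Hence there are bits $c_i^l$, depending only on $U$, such that the vector defined by
\begin{equation}
 \hat B^l_{\pi_l(i)}\triangleq A^l_i+c^l_i
\end{equation}
differs from $\bs B$ in at most $\eta LN$ coordinates on average, when $\tau$ is small and $N$ is large.
It follows that $H(\bs B+\hat{\bs B})\le LNh_2(\eta)$.

Given $U$ and the samples of $\mcl O$, the observation of $(\bs A,\hat{\bs B})$ is an affine function of $\bs A$.
The rank of its linear part, averaged over the samples, is $H_{\mcl O}(\bs X^\pi)\ge N\Phi(\mcl O)$.
An affine map of rank $k$ on $\FF^{LN}$ lowers entropy by at most $LN-k$.
Conditioning on $U$ and using~\eqref{eq:marginals}, we obtain
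\begin{equation}
 H_{\mcl O}(\bs A,\bs B)\ge N\Phi(\mcl O)-3\tau LN-LNh_2(\eta).
\end{equation}
The result follows by letting $N\to\infty$, then $\tau\to0$, and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phi}]
Suppose that such an algorithm exists.
Running it for all rational $\theta\ge0$, and including the trivial bound zero, gives lower bounds that approach $\Phi(\mcl O)$.
Enumerating $N$ and $\pi$ gives upper bounds that approach $\Phi(\mcl O)$.
Hence $\Phi(\mcl O)$ can be computed to any accuracy.
We show that this contradicts~\eqref{eq:BCLV}.
Fix a subgroup test.
All implied constants below are computable from it, and do not depend on $N$ or $\pi$.

\emph{Step 1: Layers and relations.}
Introduce a \emph{main} layer for each generator and each nonempty suffix of a word in $\mcl U$.
For a main layer $w=g^{\pm1}u$ that is not a generator, impose the relation $\pi_w=\pi_g^{\pm1}\pi_u$, omitting $\pi_u$ if $u$ is empty.
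Next, replace each occurrence of a main layer $l$ in these relations by a new layer $l''$, and add the relations $\pi_{l''}=\pi_{l'}$ and $\pi_{l'}=\pi_l$, where $l'$ is also new.
Finally, pad each relation that has two layers with a new layer raised to the power zero.
Every relation now has the form
\begin{equation}
 \pi_{l_3}^{\epsilon_3}\pi_{l_2}^{\epsilon_2}\pi_{l_1}^{\epsilon_1}=\mathrm{id},
 \qquad\epsilon_1,\epsilon_2,\epsilon_3\in\{-1,0,1\},
 \label{eq:relation}
\end{equation}
with three distinct layers.
Let $L$ be the total number of layers.

Let $\mcl H$ be the graph on the layers in which each relation contributes a triangle.
Because of the inserted layers, every cycle in the incidence graph of layers and relations has length at least ten.
Thus $\mcl H$ is simple and has no other triangles.

For any $\pi$, let $N\df(\pi)$ be the number of points moved by the left side of~\eqref{eq:relation}, summed over the relations.
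Define
\begin{equation}
 \Fix(i)\triangleq\{w\in\mcl U:\pi_w(i)=i\},\qquad v(\pi)\triangleq\frac1N\sum_{i=1}^N\psi(\Fix(i)).
\end{equation}
Every assignment to the generators extends to a $\pi$ with $\df(\pi)=0$ and the same payoff.
Conversely, let $\alpha$ be the restriction of any $\pi$ to the generators.
Hamming distance between permutations is invariant under composition and inversion.
Induction on word length shows that $\pi_w$ and $\alpha(w)$ differ at $O(N\df(\pi))$ points.
Hence, for a computable constant $\kappa_0$,
\begin{equation}
 \val=\sup_{N,\pi}\big[v(\pi)-\kappa\df(\pi)\big]\qquad\text{for every }\kappa\ge\kappa_0 .
 \label{eq:penalty}
\end{equation}

\emph{Step 2: The observer.}
In~\eqref{eq:relation}, a layer with exponent $1$ has entry port $A$ and exit port $B$.
With exponent $-1$ these roles are reversed, and with exponent $0$ both ports are $A$.
The three \emph{links} of the relation are the sums of the exit port of one layer and the entry port of the next, in the cyclic order $l_1,l_2,l_3$.
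For $P\subseteq\mcl U$, the \emph{probe} $P$ is the form
\begin{equation}
 \sum_{w\in\mcl U}A^w+\sum_{w\in P}B^w .
\end{equation}
Fix a small rational $p>0$, and set
\begin{equation}
 \beta\triangleq p^{L+5},\qquad\omega\triangleq p^4\beta^3,\qquad q\triangleq\omega/p^L .
\end{equation}
The observer $\mcl O$ uses independent coins as follows.
It reveals each $B^l$ with probability $1-p$, and each link with probability $\beta$.
If no $B^l$ is revealed, it also reveals each probe $P$ with probability $q\psi(P)$.

We call the $LN$ independent bits $B_i^l$ of $\bs X^\pi$ \emph{nodes}.
Then $H_{\mcl O}(\bs X^\pi)$ is the expected rank of the revealed forms as functions of the nodes.

\emph{Step 3: Nodes and links measure the defect.}
Each link at each position is the sum of two nodes.
These pairs are the edges of a graph $\mcl H_\pi$, which is an $N$-fold cover of $\mcl H$.
Following the three links of a relation applies the left side of~\eqref{eq:relation} to the position.
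Thus the number of triangles of $\mcl H_\pi$ is $N$ times the number of relations, minus $N\df(\pi)$.

Consider the connected components formed by the revealed links.
The revealed nodes and links have rank $LN$ minus the number of components that contain no revealed node.
For an edge set $F$, let $f(F)=\sum_Cp^{|C|}$, where the sum is over the components of the spanning subgraph with edge set $F$.
By inclusion and exclusion, the expected number of components with no revealed node is
\begin{equation}
 \sum_F\beta^{|F|}\Delta(F),\qquad\Delta(F)\triangleq\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}f(F').
\end{equation}
Here $\Delta(\emptyset)=pLN$.
For nonempty $F$, the coefficient $\Delta(F)$ depends only on the isomorphism type of $F$, and $|\Delta(F)|\le2^{|F|}$.
It vanishes if $F$ is disconnected, because $f$ is additive over components.
The degrees are bounded, so there are at most $N\cdot O(1)^k$ connected sets of $k$ edges.
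The terms with $|F|\ge4$ therefore sum to $O(\beta^4N)$.

The numbers of edges, two-edge paths and three-edge stars in $\mcl H_\pi$ are $N$ times those in $\mcl H$.
The same is true of the number of three-edge paths plus three times the number of triangles, since this equals $\sum_{\{u,u'\}}(\deg u-1)(\deg u'-1)$, summed over the edges.
Direct evaluation gives
\begin{equation}
 \Delta(\text{triangle})=3p^2-2p^3,\qquad\Delta(\text{three-edge path})=p^2-2p^3+p^4 .
\end{equation}
Each missing triangle is replaced by three paths, which lowers the coefficient of $\beta^3$ by $4p^3-3p^4$.
The expected rank of the revealed nodes and links is consequently
\begin{equation}
 N\big[\phi_0+(4p^3-3p^4)\beta^3\df(\pi)+O(\beta^4)\big],
 \label{eq:background}
\end{equation}
where $\phi_0$ is a rational number computable from the test and $p$.

\emph{Step 4: Probes measure the payoff.}
Probe $P$ at position $i$ is revealed with probability $\omega\psi(P)$.
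Condition on this event, so that no node $B_i^l$ is revealed.
Since $A^w_i=B^w_{\pi_w(i)}$, the probe contains the node $B_i^w$ exactly when $w$ belongs to one, but not both, of $P$ and $\Fix(i)$.

If $P\neq\Fix(i)$, the probe contains such a node.
With probability $1-O(\beta+q)$, this node appears in no other revealed form.
If $P=\Fix(i)$, the probe is a sum of nodes at other positions.
With probability $1-O(p)$, all of them are revealed.

The rank added by all the probes is at least the number of revealed probes that contain a node appearing in no other revealed form.
It is at most the number of revealed probes that are not sums of revealed nodes.
Since $\beta,q\le p$, its expectation is
\begin{equation}
 N\omega\Big[\sum_{P\subseteq\mcl U}\psi(P)-v(\pi)+O(p)\Big].
 \label{eq:probes}
\end{equation}

Let $\phi_1=\phi_0+\omega\sum_P\psi(P)$.
Adding~\eqref{eq:background} and~\eqref{eq:probes}, and using $\beta^4\le p\omega$, we obtain
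\begin{equation}
 \frac1NH_{\mcl O}(\bs X^\pi)=\phi_1-\omega\Big[v(\pi)-\Big(\frac4p-3\Big)\df(\pi)+O(p)\Big],
\end{equation}
uniformly in $N$ and $\pi$.
For small $p$, \eqref{eq:penalty} now gives
\begin{equation}
 \val=\frac{\phi_1-\Phi(\mcl O)}{\omega}+O(p).
\end{equation}
Choosing $p$ small and then computing $\Phi(\mcl O)$ to within $p\omega$ determines $\val$ to any desired accuracy.
This contradicts~\eqref{eq:BCLV}.
\end{proof}

\end{document}
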